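# The Price of Markov Policies in Joint Chance Constrained Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon stochastic control under joint chance constraints. Optimal policies remember whether a constraint has been violated and ignore it from then on. We study how much is lost by policies that keep no such record, namely Markov policies on the original state space and their mixtures. For Borel systems with bounded costs and standard compactness and continuity assumptions, the loss is bounded independently of the horizon and the state space. With one constraint, the worst-case common factor in cost and violation probability is exactly $e/(e-1)$. We determine the whole trade-off between the two factors, attain it by Dynamic Programming, and show that improving on it is NP-hard for finite systems. With $m$ nested constraints, the common factor lies between $\ln m$ and $O(\log^2 m)$. With $m$ arbitrary constraints, it lies between $\Omega(\sqrt m)$ and $m+1$.

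## I. Introduction

A joint chance constraint bounds the probability that a trajectory ever leaves a safe set. We call this probability the risk. Schmid, Fochesato, Li, Sutter and Lygeros [1] solved the resulting finite-horizon control problem by adding a binary state that records whether a violation has occurred. They also pointed out a drawback. After the first violation, the optimal policy disregards the constraint, so that their vehicle drives on through a restricted area once it has touched it. They left the treatment of applications in which this is unacceptable to future work.

A Markov policy on the original state space cannot react to a past violation, since it does not know of one. The standard method for computing such policies is that of Ono et al. [2]. It uses Boole's inequality to charge a fixed penalty for each unsafe time-step, and can lose a factor of the order of the horizon $N$. To see this, adapt an example from [1]. One free input leads with probability $\delta$ to $N$ unsafe steps, and another leads with probability $(N-1)\delta$ to a single unsafe step. Every positive penalty selects the second. The question is whether such losses are caused by Boole's inequality or by the absence of memory.

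Related work does not settle this. Other exact methods also augment the state, by a function [3], by the accumulated cost [4], or by a running maximum [5]. In [4] the objective is changed so that unsafe trajectories are not counted, which suits irreversible failures. General approximation algorithms for constrained Markov Decision Processes (MDPs) are given in [6], without a restriction to Markov policies. Exact optimization over deterministic memoryless policies in multi-objective MDPs is NP-hard [7]. The Derman–Strauch construction [8] turns any policy into a Markov policy with the same one-step marginals, but it does not preserve the risk.

To our knowledge, no horizon-independent comparison between Markov and optimal joint chance constrained policies was known. Under Assumption 1 below, we prove the following.

1. **One constraint.** For every $s>0$, positive cost and risk budgets that some policy meets are met by a mixture of two deterministic Markov policies, up to the factors $1/(1-e^{-s})$ in cost and $s/(1-e^{-s})$ in risk. Every point of this curve is sharp. At the exact optimal risk, a stochastic Markov policy loses at most the Lagrange multiplier times that risk, whenever an optimal policy and a multiplier exist.
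2. **Nested constraints.** For $m$ nested safe sets, which describe violations of increasing severity, a mixture of Markov policies loses a factor $1+\varepsilon$ in cost and $O(\log^2(2m/\varepsilon))$ in every risk. A common factor of $\ln m$ is unavoidable.
3. **Arbitrary constraints.** One deterministic Markov policy loses at most a factor $m+1$, and it is computed without the $2^m$-fold state augmentation. A factor $\Omega(\sqrt m)$ is unavoidable.
4. **Computation.** For one constraint and fixed $s$, the curve is attained up to $\varepsilon$ with $O(1/\varepsilon)$ Dynamic Programming (DP) recursions. For finite systems it is NP-hard to improve on the curve, even when comparing only with Markov policies.

Several ingredients are borrowed. Our recursion is a controlled Snell envelope [9]. The exponential distribution of multipliers comes from randomized ski rental [10], and the same pair of factors appears in ski rental with predictions [11]. The threshold selection in Lemma 3.4 is a region-growing argument in the spirit of [12]. The hardness proof uses set systems of the kind introduced in [13].

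**Notation.** We write $[N]=\{0,\dots,N\}$, $(y)_+=\max\{y,0\}$ and $j\wedge k=\min\{j,k\}$. The indicator function of a set $\mathcal A$ is $\mathbb 1_{\mathcal A}$, and its complement is $\mathcal A^c$. Stopping times take values in $[N]\cup\{\infty\}$.

## II. Preliminaries and Problem Formulation

**Markov Decision Processes.** A system $\mathcal M$ consists of Borel state and input spaces $\mathcal X$ and $\mathcal U$, an initial state $x_0$, transition kernels $T_k(\cdot|x,u)$ and stage costs $\ell_k(x,u)$ for $k\in[N-1]$, and a terminal cost $\ell_N(x)$. It is finite if $\mathcal X$ and $\mathcal U$ are finite.

The set $\Pi$ contains all randomized, history-dependent policies, and $L(\pi)$ is the expected total cost of $\pi$. A Markov policy chooses $u_k$, deterministically or stochastically, from $k$ and $x_k$ alone. A *mixed Markov policy* draws one of finitely many deterministic Markov policies at time zero and follows it throughout. Here "Markov" always refers to the original state. In a finite system, every stochastic Markov policy is equivalent to a mixed one, since the inputs for all pairs $(k,x)$ can be drawn in advance.

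**Dynamic Programming.** We use the standing assumption of [1], together with boundedness.

**Assumption 1.** The set $\mathcal U$ is compact. The costs are non-negative, bounded and Borel. For all $k$, $x$ and Borel sets $D$, the maps $\ell_k(x,\cdot)$ and $T_k(D|x,\cdot)$ are continuous.

Write $T_kf(x,u)=\int f(x')\,T_k(dx'|x,u)$. For bounded Borel $f$, this is continuous in $u$. Hence all minima over $\mathcal U$ below are Borel in $x$ and are attained by Borel selectors [14, Appendix D].

The unconstrained optimal cost-to-go is given by $W_N=\ell_N$ and $W_k=\min_u\{\ell_k+T_kW_{k+1}\}$. Define
$$\bar\ell_k(x,u)=\ell_k(x,u)+T_kW_{k+1}(x,u)-W_k(x).$$
Then $\bar\ell_k\ge0$ and $\min_u\bar\ell_k(x,u)=0$. By telescoping, the *excess cost* of a policy is
$$C(\pi):=L(\pi)-W_0(x_0)=\mathbb E^\pi\sum_{k=0}^{N-1}\bar\ell_k(x_k,u_k).$$
We state our guarantees for $C$. Since $W_0\ge0$, they imply the same factors for $L$. In our lower bounds $W_0(x_0)=0$, so these hold for $L$ as well.

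**Problem Formulation.** Given Borel safe sets $\mathcal A_1,\dots,\mathcal A_m$, let
$$R_j(\pi)=\mathbb P^\pi(x_k\notin\mathcal A_j\text{ for some }k\in[N]).$$
The joint chance constrained problem is
$$\inf_{\pi\in\Pi}\ C(\pi)\quad\text{subject to}\quad R_j(\pi)\le\delta_j,\quad j=1,\dots,m. \tag{1}$$
For $m=1$, this is the problem of [1] with safety level $1-\delta$. In that case we drop the index and write $\tau$ for the first time at which $x_k\notin\mathcal A$. The constraints are *nested* if the safe sets are totally ordered by inclusion. A policy *meets the budgets* $(c,\delta_1,\dots,\delta_m)$ if $C\le c$ and $R_j\le\delta_j$ for all $j$.

**Definition 2.1 (Price of Markov Policies).** Let $K_m$ be the infimum of all $K$ with the following property. In every system satisfying Assumption 1, if some policy meets positive budgets $(c,\delta_1,\dots,\delta_m)$, then a mixed Markov policy meets $(Kc,K\delta_1,\dots,K\delta_m)$. Define $K_m^{\rm nest}$ in the same way for nested constraints.

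## III. Dynamic Programming Without the Binary State

### A. The Recursion

Let $h:\mathcal X\to\mathbb R_{\ge0}$ be a bounded Borel penalty. The method of [2] adds the penalty to the cost-to-go. We take the maximum of the penalty and the excess cost-to-go:
$$H_N=0,\qquad Y_k=\max\{h,H_k\},\qquad H_k(x)=\min_{u\in\mathcal U}\big\{\bar\ell_k(x,u)+T_kY_{k+1}(x,u)\big\}. \tag{2}$$
Let $\xi_k=\bar\ell_k+T_kY_{k+1}-H_k\ge0$. A Markov policy is *greedy* if, at every $k$ and $x$, it uses only inputs with $\xi_k(x,u)=0$.

Put $M_k=\sum_{j<k}\bar\ell_j(x_j,u_j)+Y_k(x_k)$. Under every policy,
$$\mathbb E[M_{k+1}\mid x_0,u_0,\dots,x_k,u_k]-M_k=\xi_k(x_k,u_k)-(Y_k-H_k)(x_k). \tag{3}$$
Thus $M$ is a non-negative supermartingale while greedy inputs are applied. Under any policy, it is a submartingale up to any stopping time before which $Y_k(x_k)=H_k(x_k)$.

### B. One Constraint

Let $h=\lambda\mathbb 1_{\mathcal A^c}$ with $\lambda\ge0$, and let $\mu^\lambda$ be a deterministic greedy policy. Define
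$$g(\lambda)=\inf_{\pi\in\Pi}\{C(\pi)+\lambda R(\pi)\}.$$

**Lemma 3.1 (Greedy Policies).**

(i) We have $Y_k=H_k$ on $\mathcal A$ and $Y_k=\lambda$ on $\mathcal A^c$. As functions of $\lambda$, both $H_k(x)$ and $Y_k(x)$ are concave, non-decreasing, $1$-Lipschitz and zero at $\lambda=0$.

(ii) We have $g(\lambda)=Y_0(x_0)$.

(iii) Every greedy policy $\sigma$ satisfies $C(\sigma)\le g(\lambda)$, and $g(t)\le g(\lambda)+(t-\lambda)R(\sigma)$ for all $t\ge0$.

*Proof.* Since $\min_u\bar\ell_k=0$, backward induction gives $0\le H_k\le\lambda$, and hence the formula for $Y_k$. The remaining properties in (i) follow by the same induction.

Summing (3) up to $\tau\wedge N$ gives, for every policy,
$$\mathbb E^\pi\sum_{k<\tau\wedge N}\bar\ell_k+\lambda R(\pi)=Y_0(x_0)+\mathbb E^\pi\sum_{k<\tau\wedge N}\xi_k. \tag{4}$$
Therefore $g(\lambda)\ge Y_0(x_0)$. Let $\hat\sigma$ follow a greedy policy $\sigma$ before $\tau$ and use inputs with $\bar\ell_k=0$ from $\tau$ on. Then $R(\hat\sigma)=R(\sigma)$, and (4) gives $C(\hat\sigma)+\lambda R(\sigma)=Y_0(x_0)$. This proves (ii).

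Using $\hat\sigma$ in the definition of $g(t)$ proves the second claim of (iii). The first follows from the supermartingale property, since $C(\sigma)\le\mathbb E^\sigma M_N\le Y_0(x_0)$. ∎

After a violation, a greedy policy acts as an optimal policy would on a new mission in which only future violations count. It may therefore pay for safety again and again. The lemma shows that all these later payments together are at most $\lambda R(\sigma)$ in expectation.

**Theorem 3.2 (Markov Policies at the Optimal Risk).** Suppose that $\pi^\star$ minimizes $C+\lambda R$ over $\Pi$. Then a greedy stochastic Markov policy $\sigma$ satisfies
$$R(\sigma)=R(\pi^\star),\qquad C(\sigma)\le C(\pi^\star)+\lambda R(\pi^\star).$$
In particular, if $\pi^\star$ solves (1) with Lagrange multiplier $\lambda$, then $\sigma$ is feasible and suboptimal by at most $\lambda\delta$.

*Proof.* We apply the construction of [8] to the process killed at $\tau$. Let $\nu_k(D)=\mathbb P^{\pi^\star}(x_k\in D,\ \tau>k)$. Let $\sigma_k(\cdot|x)$ be a regular conditional law of $u_k$ given $x_k=x$ and $\tau>k$.

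By (4) and optimality, $\sigma_k(\cdot|x)$ is concentrated on $\{u:\xi_k(x,u)=0\}$ for $\nu_k$-almost every $x$. At all other $x$, replace it by $\mu_k^\lambda(x)$. The resulting policy $\sigma$ is greedy.

Under both $\pi^\star$ and $\sigma$, the killed laws start from $\nu_0$ and obey
$$\nu_{k+1}(D)=\iint T_k(D\cap\mathcal A|x,u)\,\sigma_k(du|x)\,\nu_k(dx).$$
Both risks therefore equal $1-\nu_N(\mathcal X)$. The cost bound is Lemma 3.1(iii). ∎

We now remove the multiplier from the guarantee. For $s>0$, define
$$a(s)=\frac1{1-e^{-s}},\qquad b(s)=\frac{s}{1-e^{-s}}.$$
Both exceed one, and $a(1)=b(1)=e/(e-1)\approx1.582$. At $s=5$, the cost factor is below $1.007$ and the risk factor is below $5.04$.

**Theorem 3.3 (Exact Trade-off).** Suppose that some policy meets positive budgets $(c,\delta)$. For every $s>0$, a mixture of two policies of the form $\mu^t$ meets $(a(s)c,\ b(s)\delta)$. In general, neither factor can be lowered while the other is kept. In particular, $K_1=e/(e-1)$.

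*Proof.* Write $a=a(s)$, $b=b(s)$ and $r(t)=R(\mu^t)$. By Lemma 3.1, $r(t)$ is a supergradient of the concave Lipschitz function $g$. Hence $r$ is non-increasing and
$$C(\mu^t)\le g(t)=\int_0^tr(t')\,dt'\le c+t\delta. \tag{5}$$
If $r(t)\le b\delta$ for all $t>0$, take $t=c/(b\delta)$. Assume from now on that $r(0+)>b\delta$.

Let $V$ have density $e^v/(e^s-1)$ on $[0,s]$. By dominated convergence, $\theta\mapsto\mathbb E\,r(\theta V)$ is continuous on $(0,\infty)$ and tends to $r(0+)$ as $\theta\to0$. The density is increasing and $r$ is non-increasing, so Chebyshev's integral inequality gives
$$\mathbb E\,r(\theta V)\le\frac{g(\theta s)}{\theta s}\le\delta+\frac c{\theta s}.$$
Hence there is $\theta>0$ with
$$\mathbb E\,r(\theta V)=b\delta,\qquad\theta s\le\frac c{(b-1)\delta}. \tag{6}$$

The derivative of $e^vg(\theta v)$ is $e^v\big(g(\theta v)+\theta r(\theta v)\big)$ almost everywhere. Integrating gives, for every $\theta>0$,
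$$\mathbb E\,g(\theta V)+\theta\,\mathbb E\,r(\theta V)=a\,g(\theta s). \tag{7}$$
By (5), the right side is at most $ac+\theta b\delta$. For the $\theta$ of (6), it follows that $\mathbb E\,g(\theta V)\le ac$.

The mean of a bounded random vector in $\mathbb R^2$ lies in the convex hull of its range. Thus a finite mixture of the policies $\mu^t$ meets $(ac,b\delta)$. Minimizing its cost over the mixing weights, subject to the risk bound, is a linear program with two constraints. A basic optimal solution has at most two non-zero weights.

Sharpness is proved in Example 1. ∎

### C. Nested Constraints

With nested constraints, an optimal policy remembers the most severe violation so far. The argument above no longer applies, because a greedy policy departs from the optimal one after a mild violation, and this changes the risk of a severe one. We instead remove the constraints one at a time, starting with the most severe. Each is replaced by an additive cost that bounds its risk under every remaining policy.

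A *modification* $\mathcal M'$ of $\mathcal M$ is obtained in two steps:

- on some Borel sets $G_k$, the input is overridden by a fixed deterministic Markov policy;
- bounded non-negative Borel functions of the state are added to the costs.

A modification again satisfies Assumption 1. A policy for $\mathcal M'$ induces one for $\mathcal M$ with the same law of the states, and we use the same symbol for both. Deterministic Markov policies remain deterministic Markov. We write $L'$ for the total cost in $\mathcal M'$.

**Lemma 3.4 (Elimination of a Constraint).** Fix a safe set $\mathcal A$, numbers $\lambda>0$ and $w\ge0$, and an integer $n\ge1$. Put $\Delta=4\lambda+2w$. For every policy $\pi$ of $\mathcal M$, there are a modification $\mathcal M'$, a policy $\pi'$ of $\mathcal M'$ and a stopping time $\vartheta\le\tau$ such that:

(a) every policy $\sigma$ of $\mathcal M'$ satisfies $L(\sigma)+\lambda R(\sigma)\le L'(\sigma)$;

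(b) the state trajectories of $\pi$ and $\pi'$, stopped at $\vartheta$, have the same law, and
$$L'(\pi')+w\,\mathbb P^\pi(\vartheta\le N)\le\frac{L(\pi)+n\Delta R(\pi)}{1-2^{-n}}.$$

*Proof.* We construct $n$ candidates that satisfy (a), and show that one of them satisfies (b).

*Construction.* For $i\in[n]$, let $Y^i,H^i,M^i$ belong to recursion (2) with $h=i\Delta\mathbb 1_{\mathcal A^c}$. For $i\ge1$, define
$$Z_k^i=\frac{Y_k^i-Y_k^{i-1}}\Delta,\qquad G_k^i=\{x:Z_k^i(x)>1/2\}.$$
By Lemma 3.1(i), $Z_k^i$ takes values in $[0,1]$, equals one on $\mathcal A^c$, and is non-increasing in $i$. Let $\vartheta_i$ be the first time with $x_k\in G_k^i$, and put $\vartheta_0=0$. Then
$$\vartheta_0\le\vartheta_1\le\dots\le\vartheta_n\le\tau.$$

Fix $i\ge1$, write $\mu=\mu^{i\Delta}$, and set
$$d_k(x)=Z_k^i(x)-T_kZ_{k+1}^i(x,\mu_k(x)),\qquad d_N=Z_N^i.$$
The input $\mu_k(x)$ is a minimizer for $H_k^i$ and a candidate for $H_k^{i-1}$. Together with Lemma 3.1(i), this gives
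$$\Delta Z_k^i(x)\ge H_k^i(x)-H_k^{i-1}(x)\ge\Delta\,T_kZ_{k+1}^i(x,\mu_k(x)).$$
Hence $d_k\ge0$. The $i$-th candidate $\mathcal M'$ overrides the input by $\mu_k$ on $G_k^i$, and adds $2\lambda d_k\mathbb 1_{G_k^i}$ to the cost at each time $k\in[N]$.

*Proof of (a).* Let $\phi_k=(2Z_k^i-1)_+$ and $\phi_{N+1}=0$. Under every policy of $\mathcal M'$,
$$\phi_k(x_k)\le2d_k(x_k)\mathbb 1_{G_k^i}(x_k)+\mathbb E[\phi_{k+1}\mid x_0,u_0,\dots,x_k],$$
where $\phi_{k+1}$ is evaluated at the next state. Outside $G_k^i$, this holds because the left side is zero. Inside, it holds because the input is $\mu_k(x_k)$ and $(y)_+\ge y$. At $k=N$, it follows from $d_N=Z_N^i$.

On $\{\tau\le N\}$ we have $\phi_\tau(x_\tau)=1$. Summing from $\tau$ to $N$ therefore shows that the expected added cost is at least $\lambda R(\sigma)$.

*Proof of (b).* Let $\pi'$ follow $\pi$ before $\vartheta_i$ and $\mu$ from $\vartheta_i$ on. Before $\vartheta_i$, no input is overridden and no cost is added. Given the history at $\vartheta_i\le N$, the remaining expected excess cost is at most $Y^i_{\vartheta_i}(x_{\vartheta_i})$, by (3). The remaining expected added cost is at most $2\lambda$, because the $d_k$ telescope under $\mu$. Put
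$$p_i=\mathbb P^\pi(\vartheta_i\le N),\qquad F_i=W_0(x_0)+\mathbb E^\pi M^i_{\vartheta_i\wedge N}.$$
Then the $i$-th candidate satisfies
$$L'(\pi')+wp_i\le F_i+(2\lambda+w)p_i=F_i+\tfrac12\Delta p_i. \tag{8}$$

Under $\pi$, the process $M^{i-1}$ is a submartingale up to $\tau$. Since $M^{i-1}_k=M^i_k-\Delta Z^i_k(x_k)$, optional stopping yields
$$F_{i-1}\le W_0(x_0)+\mathbb E^\pi M^{i-1}_{\vartheta_i\wedge N}\le F_i-\tfrac12\Delta p_i.$$
The right side of (8) is thus at most $2F_i-F_{i-1}$. Moreover,
$$\sum_{i=1}^n2^{i-1}(2F_i-F_{i-1})=2^nF_n-F_0\le2^nF_n.$$
The weights $2^{i-1}$ sum to $2^n-1$, so some $i$ has $2F_i-F_{i-1}\le F_n/(1-2^{-n})$. Finally, optional stopping gives
$$F_n\le W_0(x_0)+\mathbb E^\pi M^n_{\tau\wedge N}\le L(\pi)+n\Delta R(\pi).\qquad∎$$

Each elimination multiplies the cost by a factor exponentially close to one. We can therefore afford $m$ of them with $n$ of order $\log m$.

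**Theorem 3.5 (Nested Constraints and Peak Costs).** Let $\varepsilon\in(0,1)$ and $n=\lceil\log_2(2m/\varepsilon)\rceil$.

(a) Let $h\ge0$ be Borel with at most $m$ distinct positive values. For every $\pi\in\Pi$, some deterministic Markov policy $\sigma$ satisfies
$$C(\sigma)+\mathbb E^\sigma\max_kh(x_k)\le\frac{C(\pi)+36n^2\,\mathbb E^\pi\max_kh(x_k)}{1-\varepsilon/2}.$$

(b) If some policy meets positive budgets $(c,\delta_1,\dots,\delta_m)$ for nested constraints, then a mixed Markov policy satisfies
$$C\le(1+\varepsilon)c,\qquad R_j\le72n^2\delta_j\quad\text{for all }j.$$

*Proof.* (a) Put $\beta=6n$. Round each positive value of $h$ up to an integer power of $\beta$. The result $\hat h$ satisfies $h\le\hat h\le\beta h$. Let $v_1<\dots<v_{\bar m}$ be its positive values, where $\bar m\le m$. Put $v_0=0$ and
$$P_j=\max_{k\in[N]}\min\{\hat h(x_k),v_j\}.$$

Let $\mathcal M_{\bar m}$ be the given system with stage costs $\bar\ell_k$ and zero terminal cost, and let $\pi_{\bar m}=\pi$. For $j=\bar m,\dots,1$, apply Lemma 3.4 to $(\mathcal M_j,\pi_j)$ with
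$$\mathcal A=\{\hat h<v_j\},\qquad\lambda=v_j,\qquad w=\beta v_{j-1}\le v_j.$$
Call the result $(\mathcal M_{j-1},\pi_{j-1})$. Note that $n\Delta\le6nv_j=\beta v_j$.

Let $L_j$ be the total cost in $\mathcal M_j$, and set $\Phi_j=L_j(\pi_j)+\beta\,\mathbb E^{\pi_j}P_j$. At step $j$, the event $\{\vartheta=\infty\}$ is contained in $\{\tau=\infty\}$, and the two policies agree on it. Hence
$$\begin{aligned}
\Phi_{j-1}&\le L_{j-1}(\pi_{j-1})+w\,\mathbb P^{\pi_j}(\vartheta\le N)+\beta\,\mathbb E^{\pi_j}[P_j\mathbb 1_{\{\tau=\infty\}}]\\
&\le\frac{L_j(\pi_j)+\beta v_j\mathbb P^{\pi_j}(\tau\le N)}{1-2^{-n}}+\beta\,\mathbb E^{\pi_j}[P_j\mathbb 1_{\{\tau=\infty\}}]\ \le\ \frac{\Phi_j}{1-2^{-n}}.
\end{aligned}$$
Since $(1-2^{-n})^m\ge1-\varepsilon/2$, we obtain $\Phi_0\le\Phi_{\bar m}/(1-\varepsilon/2)$. Also $\Phi_{\bar m}\le C(\pi)+\beta^2\,\mathbb E^\pi\max_kh(x_k)$.

Let $\sigma$ be a deterministic Markov policy minimizing $L_0$, which exists by ordinary DP. Applying Lemma 3.4(a) at every level gives
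$$C(\sigma)+\sum_{j=1}^{\bar m}v_j\,\mathbb P^\sigma\big(\max_k\hat h(x_k)\ge v_j\big)\le L_0(\sigma)\le L_0(\pi_0)=\Phi_0.$$
The sum is at least $\mathbb E^\sigma\max_kh(x_k)$, which proves (a).

(b) For weights $\lambda_j\ge0$, let $h=\sum_j\lambda_j\mathbb 1_{\mathcal A_j^c}$. By nestedness, $h$ has at most $m$ positive values, and $\mathbb E\max_kh(x_k)=\sum_j\lambda_jR_j$ under every policy.

Let $\mathcal P\subset\mathbb R^{m+1}$ be the convex set of budgets met by mixed Markov policies, and let
$$z=\frac{(c,\ 36n^2\delta_1,\dots,36n^2\delta_m)}{1-\varepsilon/2}.$$
Suppose $z$ is outside the closure of $\mathcal P$. Then some vector $\theta\ge0$ satisfies $\theta^\top z<\inf_{y\in\mathcal P}\theta^\top y$. This remains true after slightly increasing the first coordinate of $\theta$, so we may normalize $\theta=(1,\lambda_1,\dots,\lambda_m)$. That contradicts (a).

Thus $z$ lies in the closure of $\mathcal P$. The budgets claimed in (b) exceed $z$ strictly in every coordinate, so they belong to $\mathcal P$. ∎

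Taking $\varepsilon=1/2$ gives $K_m^{\rm nest}\le72\lceil\log_2(4m)\rceil^2$.

### D. Arbitrary Constraints

**Proposition 3.6 (Arbitrary Safe Sets).** Suppose that some policy meets positive budgets $(c,\delta_1,\dots,\delta_m)$. Then every greedy policy for $h=\max_j(c/\delta_j)\mathbb 1_{\mathcal A_j^c}$ meets $m+1$ times these budgets. In particular, $K_m\le m+1$.

*Proof.* Let $\pi$ meet the budgets, and let $\vartheta\le N$ be the first time with $Y_k(x_k)=h(x_k)$. By (3),
$$Y_0(x_0)\le\mathbb E^\pi M_\vartheta\le C(\pi)+\sum_j(c/\delta_j)R_j(\pi)\le(m+1)c.$$
Under a greedy policy, $M$ is a non-negative supermartingale. Stopping it at $N$ gives $C\le Y_0(x_0)$. Stopping it at the first exit from $\mathcal A_j$ gives $(c/\delta_j)R_j\le Y_0(x_0)$. ∎

## IV. Algorithmic Solution

We return to one constraint. The multipliers in Theorem 3.3 can be taken from a grid whose size does not depend on the system.

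> **Algorithm 1.** *Data:* budgets $c,\delta>0$ and parameters $s,\varepsilon>0$. Write $b=b(s)$.
>
> 1. Compute $W_k$ and $\bar\ell_k$.
> 2. Set $\Delta=\varepsilon c/(b\delta)$ and $n=\lfloor b/((b-1)\varepsilon)\rfloor+1$.
> 3. For $j=1,\dots,n$, compute $\mu^{j\Delta}$ from (2), and evaluate its cost and risk.
> 4. Return the cheapest mixture of two of these policies with risk at most $b\delta$.

**Proposition 4.1 (Suboptimality Bound).** If some policy meets $(c,\delta)$, then the output of Algorithm 1 meets $((a(s)+\varepsilon)c,\ b(s)\delta)$. Moreover, for every $\lambda>0$ and integer $n\ge1$,
$$\min_{j=1,\dots,n}(C+\lambda R)(\mu^{j\lambda/n})\le\Big(1+\frac1n\Big)\frac e{e-1}\,g(\lambda).$$

*Proof.* We follow the proof of Theorem 3.3. If $r(t)\le b\delta$ for all $t>0$, then $\mu^\Delta$ suffices by (5). Otherwise, replace $t=\theta V$ by the grid point $t^+\in(t,t+\Delta]$. By (6), $t^+\le n\Delta$. By Lemma 3.1,
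$$r(t^+)\le r(t),\qquad g(t^+)\le g(t)+\Delta r(t).$$
The mean risk does not increase, and the bound on the mean cost increases by at most $\Delta b\delta=\varepsilon c$. Two policies suffice as before.

For the second claim, use (7) with $s=1$ and $\theta=\lambda$, and round in the same way with spacing $\lambda/n$. This adds at most $(\lambda/n)\,\mathbb E\,r(\lambda V)$, which is at most $1/n$ times the left side of (7). ∎

To obtain a policy that is feasible for a prescribed risk $\delta$, one runs the algorithm with the budget $\delta/b(s)$ and a cost attainable at that risk.

The guarantee compares with policies that use memory. One might hope for better factors when comparing only with Markov policies. The next theorem, proved in the Appendix, rules this out for polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.2 (Hardness of Improvement).** Consider finite systems with rational data and one constraint.

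(a) Fix $s>0$ and positive factors $a'\le a(s)$ and $b'\le b(s)$, with at least one inequality strict. It is NP-hard to distinguish systems in which a deterministic Markov policy meets given budgets $(c,\delta)$ from systems in which no mixed Markov policy meets $(a'c,b'\delta)$.

(b) It is NP-hard to approximate the minimum of $C+R$ over Markov policies within any constant factor below $e/(e-1)$.

In both cases, the horizon and the number of inputs depend only on the fixed factors.

## V. Worst-Case Examples

All systems in this section are finite. A linear inequality in costs and risks that holds for deterministic Markov policies therefore holds for mixed and stochastic Markov policies too.

**Example 1 (One Constraint).** Fix $s>0$ and an integer $n>s$. Put $q=1-s/n$ and
$$r_j=q^{n-j},\qquad p_j=r_j-r_{j-1}=(1-q)r_j,\qquad t_j=(n+1-j)(1-q).$$
The system has unsafe states $V_0,\dots,V_n$, decision states $D_1,\dots,D_n$, waiting states and an absorbing sink. Only the $V_j$ are unsafe, and the horizon is $2n+2$. The transitions are as follows.

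- From $x_0$, the system moves to $V_0$ with probability $r_0$. With probability $p_j$, it enters a line of waiting states that reaches $D_j$ at time $2j$.
- The state $V_{j-1}$ leads to $D_j$, and $V_n$ leads to the sink.
- At $D_j$, the controller either *pays* $t_j$ and moves to the sink, or *passes* for free and moves to $V_j$. There are no other costs.

Safe and previously unsafe trajectories reach $D_j$ at the same time, so a Markov policy treats them alike.

Let $\pi^i$ pay at $D_j$ exactly when $j>i$ and no violation has occurred. It has risk $r_i$ and cost $C_i=\sum_{j>i}t_jp_j$. We have
$$C_i+(1+t_{i+1})r_i=1,\qquad i\in[n]. \tag{9}$$
Indeed, this holds for $i=n$, and the left sides for $i-1$ and $i$ differ by $(t_i-t_{i+1})r_i-p_i=0$.

Now fix a deterministic Markov policy, and let $f_j\le r_j$ be its probability of visiting $V_j$. If it pays at $D_j$, that decision contributes $t_j(f_{j-1}+p_j)$ to $C+R$, and $f_j=0$. If it passes, the decision contributes $p_j\ge(1-q)f_j$, and $f_j=f_{j-1}+p_j$. In both cases the contribution is at least
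$$t_jp_j+t_jf_{j-1}-t_{j+1}f_j.$$
Summing over $j$ and adding the initial risk $f_0=r_0$ gives
$$C+R\ge C_0+(1+t_1)r_0=1. \tag{10}$$

As $n\to\infty$, we have $r_0\to e^{-s}$ and $C_0\to1-(1+s)e^{-s}$. Both limits are positive, and $a(s)C_0+b(s)r_0\to1$. If either factor is lowered, then for large $n$ the scaled budgets sum to less than one, and (10) shows that no mixed Markov policy meets them. This proves sharpness in Theorem 3.3.

Theorem 3.2 is sharp as well. For $\lambda=t_{i+1}$, the policy $\pi^i$ minimizes $C+\lambda R$, since it pays exactly when the trajectory is still safe and $t_j\le\lambda$. By (9) and (10), every Markov policy with risk at most $r_i$ costs at least $C_i+\lambda r_i$.

**Example 2 (Nested Constraints).** We show that $K_m^{\rm nest}\ge\ln(m+e)$. Define
$$\kappa_1=\frac e{e-1},\qquad\kappa_{m+1}=\frac{\kappa_m}{1-e^{-\kappa_m}}.$$
Then $\kappa_{m+1}\ge\kappa_m+e^{-\kappa_m}$, so $e^{\kappa_{m+1}}\ge e^{\kappa_m}+1$. It follows that $\kappa_m\ge\ln(m+e)$.

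We claim that, for every $\gamma>1/\kappa_m$, there is a system with $m$ nested constraints and weights $\lambda_j>0$ such that $J=C+\sum_j\lambda_jR_j$ is at least one for all Markov policies and at most $\gamma$ for some policy. The claim implies $K_m^{\rm nest}\ge\kappa_m$. For $m=1$, it is Example 1 with $s=1$.

Given such a system $\mathcal M$ for $m$, take Example 1 with $s=\kappa_m$, and let $0<\eta<1/s$. Change it as follows.

- Paying at $D_j$ is now free, but leads with probability $\eta t_j$ to a separate copy of $\mathcal M$, and otherwise to the sink.
- In each copy, costs and weights are multiplied by $1/\eta$. A copy leads to the sink when it ends, and the horizon is extended accordingly.
- The $m$ old constraints can be violated only inside the copies. A new constraint, of weight one, is violated at the states $V_j$ and wherever an old constraint is violated.

The $m+1$ constraints are nested, and always passing still costs nothing.

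Under a Markov policy, entering a copy contributes at least $1/\eta$ in expectation to the cost and the old risk terms. Paying at $D_j$ therefore contributes at least $t_j$, and (10) gives $J\ge1$. On the other hand, following $\pi^0$ and then the good policy in each copy gives $J\le\gamma C_0+r_0+\eta s$. As $n\to\infty$, $\eta\to0$ and $\gamma\downarrow1/s$, this bound tends to
$$\frac{1-(1+s)e^{-s}}s+e^{-s}=\frac1{\kappa_{m+1}}.$$
This completes the induction.

**Example 3 (Arbitrary Constraints).** Let $q$ be a positive multiple of $16$, and let $m=q^2$. We show that $K_m\ge\sqrt m/128$. Since $K_m$ is non-decreasing, this gives $K_m=\Omega(\sqrt m)$ for all $m$, so nestedness is essential in Theorem 3.5.

There are no costs. The constraints are indexed by $\{1,\dots,q\}^2$. Each *word* $\omega\in\{1,\dots,q\}^q$ is a state, and it violates the $q$ constraints $(i,\omega_i)$.

In round one, the system moves to a uniformly random word. In round $t=2,\dots,q/16$, it first moves to a safe state consisting of a list of $3^t$ words. The previous word is placed at a uniformly random position, and the other entries are fresh independent uniform words. The controller selects a position, and the system moves to the word there.

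A policy with memory can keep its first word, so that every risk equals $1/q$.

Fix a deterministic Markov policy and a round $t\ge2$. If the previous word were uniform, the list would be independent of its position, and the policy would select that position with probability $3^{-t}$. The previous word is one of the at most $3^t/2$ uniform words drawn so far. Its law is therefore at most $3^t/2$ times the uniform law. Hence its position is selected with probability at most $1/2$.

In each coordinate, at most $q/16$ letters have occurred in the words visited so far. A fresh word repeats such a letter in at least $q/2$ coordinates with probability at most $2^q16^{-q/2}=2^{-q}$. The probability that some fresh word in the list does so is at most $3^{q/16}2^{-q}\le1/4$.

Thus each round violates at least $q/2$ new constraints with probability at least $1/4$. The $q^2$ risks sum to at least $(q/16)(q/8)=q^2/128$. Under every mixed Markov policy, one of them is therefore at least $1/128$, which is $q/128$ times its budget.

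## VI. Conclusions and Future Work

The binary state of [1] is needed for exact optimality, but under Assumption 1 its value is bounded. For one constraint, mixed Markov policies lose a factor $e/(e-1)$ in the worst case, however long the horizon. The horizon-dependent loss of the stage-wise penalty is therefore avoidable without memory. For $m$ constraints,
$$\ln(m+e)\le K_m^{\rm nest}\le72\lceil\log_2(4m)\rceil^2,\qquad\Omega(\sqrt m)\le K_m\le m+1.$$
The price is polylogarithmic for nested safe sets and polynomial in general.

The exact orders in both cases remain open. So does the sharp trade-off for stochastic Markov policies without an initial draw. Our policies do not abandon a constraint because it was violated earlier. Like the optimal policies of [1], however, they may accept a violation when avoiding it is too expensive.

## VII. Appendix

### A. Proof of Theorem 4.2

A Label Cover instance consists of a bipartite graph, a finite alphabet $\Sigma$, and a map $\psi_{vw}:\Sigma\to\Sigma$ for each edge $(v,w)$. A labeling $\Lambda$ of the vertices satisfies the edge if $\psi_{vw}(\Lambda(v))=\Lambda(w)$. We use the following result [15], [16]. For every $\eta>0$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\eta$ of them.

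**Construction.** Fix a system $\mathcal M$ from Example 1, with rational $s$ and horizon $N$. Between consecutive steps we insert a channel that can carry one bit only if the Label Cover instance has a good labeling. The new system has horizon $2N$.

At time $2k$, the state is $(x,w,y)$, where $x$ is a state of $\mathcal M$, $w$ is a right vertex and $y\in\{0,1\}^\Sigma$. Initially $x=x_0$, $w$ is arbitrary and $y$ is all ones. The controller chooses an input $u$ of $\mathcal M$ and a bit $z$, and pays $\ell_k(x,u)$. The next state is $(x',z,v)$, where $x'\sim T_k(\cdot|x,u)$ and $v$ is the left endpoint of an independent uniform edge.

At time $2k+1$, the controller chooses a label $l\in\Sigma$ at no cost. A uniform edge $(v,w)$ at $v$ is drawn, and $y$ is drawn uniformly subject to $y_{\psi_{vw}(l)}=z$. The next state is $(x',w,y)$.

A state is unsafe if its first component is unsafe. For fixed $\mathcal M$ and $\Sigma$, the construction takes polynomial time and uses a constant number of inputs. Its minimal cost is zero.

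**Satisfiable instances.** Let $\Lambda$ satisfy all edges. At $(x',z,v)$, choose the label $\Lambda(v)$. At $(x,w,y)$, choose $z=y_{\Lambda(w)}\mathbb 1_{\mathcal A}(x)$, and pay at a decision state exactly when $z=1$.

The entry $y_{\Lambda(w)}$ always equals the previously chosen bit. Hence $z$ records whether the trajectory has been safe. This deterministic Markov policy reproduces $\pi^0$, with cost $C_0$ and risk $r_0$.

**Instances of value at most $\eta$.** Fix a deterministic Markov policy, a time $2k+1$ and a pair $(x',z)$. The policy then assigns a label $l(v)$ to each left vertex. Let $P_w(j)$ be the probability that $\psi_{vw}(l(v))=j$, given that a uniform edge ends at $w$. Labeling each $w$ by its most likely $j$ shows that $\mathbb E_w\max_jP_w(j)\le\eta$.

Given $w$, the density of $y$ with respect to the uniform law is
$$1+\sum_jP_w(j)\chi_j(y),\qquad\chi_j(y)=2\,\mathbb 1_{\{y_j=z\}}-1.$$
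Under the uniform law, the $\chi_j$ are independent symmetric signs. The sum therefore has second moment $\sum_jP_w(j)^2\le\max_jP_w(j)$. By the Cauchy–Schwarz inequality, the law of $(w,y)$ is within total variation distance $\sqrt\eta/2$ of a fixed reference law, under which $w$ is the right endpoint of a uniform edge and $y$ is independent and uniform.

Replacing each of the $N$ draws of $(w,y)$ by an independent draw from the reference law changes the law of $(x_k,u_k)_k$ by at most $N\sqrt\eta/2$ in total variation. After this replacement, $u_k$ depends only on $k$, $x_k$ and independent randomness. It thus follows a stochastic Markov policy of $\mathcal M$.

Along any trajectory, the cost plus the indicator of a violation lies in $[0,1+s]$. By (10), every deterministic Markov policy of the new system, and hence every mixed one, satisfies
$$C+R\ge1-(1+s)N\sqrt\eta/2. \tag{11}$$

**Choice of parameters.** For (a), Example 1 provides $\mathcal M$ with $a'C_0+b'r_0<1$. The inequality is strict, so it survives a small change that makes $s$ rational. Take $(c,\delta)=(C_0,r_0)$, and choose $\eta$ so that the right side of (11) exceeds $a'C_0+b'r_0$.

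For (b), take $s=1$. In satisfiable instances, the minimum of $C+R$ is at most $C_0+r_0$, which tends to $1-1/e$ as $n\to\infty$. In the other instances, (11) gives a lower bound arbitrarily close to one when $\eta$ is chosen small after $n$. ∎
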